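# Sharp limits on improving the Bayes predictor for stratified surveys with heteroscedasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much the diffuse-prior Bayes predictor of a finite population total can be improved by a predictor that never does worse. The setting is that of Mendelson and Elliott (2026): stratified simple random sampling, normal errors whose variance is proportional to a known power $b$ of unit size, and an unknown slope and variance factor in each stratum. Risk is mean squared error over both the model and the design.

For many small strata with uniformly bounded, nondegenerate designs, we construct a predictor with smaller risk at every parameter value. It asymptotically attains an explicit local minimax bound, simultaneously over bounded ranges of the variances and of the center and dispersion of the slopes. When the slopes nearly agree, the bound is essentially the Taylor approximation that Mendelson and Elliott use for allocation. For $0\le b<2$, suitable frames make it an arbitrarily small fraction of the Bayes predictor's risk.

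We also treat a fixed number $H\ge3$ of comparable strata with samples of order $n$, sampling fractions at most one half, bounded but dispersed sizes, and $0\le b<2$. There the largest relative gain, averaged over slopes within about one standard error of a given vector, has exact order $n^{-1/2}$.

## 1 Introduction

Survey statisticians who have a size measure must decide whether to fit a separate slope in every stratum. Separate slopes protect against differences between strata, but they are unstable when the stratum samples are small (Cochran 1977, chap. 6).

Mendelson and Elliott (2026) develop Bayesian sample allocation for separate slopes and heteroscedastic errors. They predict by the posterior mean under a diffuse prior and choose the allocation that minimizes the expected posterior variance. They observe that this predictor becomes inefficient when strata are numerous, and they leave the pooling of strata for future work.

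Pooling is usually regarded as a trade, with gains when the slopes agree and losses when they differ. We ask how much can be gained by a predictor that loses nowhere. For a fixed sample the answer is nothing, because the usual estimator of one linear function of normal means is admissible. A sampling strategy, however, is evaluated before the sample is drawn. Brown (1990) showed that averaging over a random design can make such an estimator inadmissible.

Our aim is to find the size of this effect, with matching upper and lower bounds. For many small strata satisfying a boundedness condition, we obtain the local minimax risk to first order and attain it with a predictor that dominates the posterior mean. In particular, when $b=1$ one can have the large-sample efficiency of the combined ratio estimator at equal slopes while always beating the separate ratio estimator. For a few large, regular strata, we obtain the exact order of the largest average gain.

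Section 2 reviews earlier work. Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. The main proofs are in the appendices.

## 2 Background

### 2.1 Prediction in heteroscedastic populations

The predictor we study is the posterior mean of Ericson (1969) and the best linear unbiased predictor of Royall (1970), applied within strata. When the error variance is proportional to size, it is the separate ratio estimator. Our criterion is the anticipated mean squared error (cf. Isaki and Fuller 1982).

Hierarchical and empirical Bayes predictors borrow strength between strata (e.g., Ghosh and Meeden 1986). Their usual justification averages over a model for the stratum parameters. We require improvement at every fixed value of those parameters.

### 2.2 Improvement through a random design

The closest earlier work is Brown's (1990) ancillarity paradox for the intercept of a regression with random regressors; see also He (1990). With known variances, the existence of some improvement in our problem is an instance of that phenomenon, and we do not claim it as new. To our knowledge, the largest attainable improvement has not been determined.

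Lindsay (1985) and Pfanzagl (1993) study asymptotic gains from treating many nuisance parameters as a sample from a distribution. Robins and Ritov (1997) show the cost of ignoring known design probabilities. Our many-strata result is in the same spirit, but it adds exact domination over the whole parameter space.

### 2.3 Decision-theoretic tools

Our constructions use the shrinkage of James and Stein (1961) and the chi-square identity of Efron and Morris (1976). Shrinkage with separate unknown variances goes back to Berger and Bock (1976). We also use Le Cam's device of rounding a preliminary estimate to a grid.

Our bounds use the van Trees inequality (Gill and Levit 1995) and the integration-by-parts method of Brown (1971) and Brown and Hwang (1982). The square root in Theorem 3 is related to the trade-off between maximum risk and risk at a point studied by Bickel (1983).

## 3 Analytical results

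### 3.1 Notation

Stratum $h=1,\dots,H$ has $N_h$ units with known sizes $X_{hi}>0$. Independent simple random samples $s_h$ are drawn without replacement, with $4\le n_h<N_h$. Take-all strata are set aside. For a known $b\ge0$, put

$$
W_h=\sum_{i\in s_h}X_{hi}^{2-b},\qquad c_h=\sum_{i\notin s_h}X_{hi},\qquad u_h=\frac{c_h}{W_h}.
$$

These quantities are random only through the design. Let $\bar X_h$, $\bar Z_h$ and $\bar W_h$ be the stratum population means of $X$, $X^b$ and $X^{2-b}$. Let $S_{xh}^2$ be the stratum variance of $X$, and let $z_h=(N_h-n_h)\bar Z_h$.

### 3.2 Model and risk

The outcomes are independent of each other and of the samples, with

$$
Y_{hi}\sim N(\alpha_hX_{hi},\,v_hX_{hi}^b),\qquad (\alpha,v)\in\mathbb R^H\times(0,\infty)^H .
$$

The target is the population total $T$. A *predictor* is any function of the sampled labels and outcomes, and it may use the frame and the design. Its risk is $R=\mathrm E(\hat T-T)^2$. The diffuse-prior Bayes predictor is

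$$
\hat T_B=\sum_h\Big(\sum_{i\in s_h}Y_{hi}+c_h\hat\alpha_h\Big),\qquad
\hat\alpha_h=\frac1{W_h}\sum_{i\in s_h}X_{hi}^{1-b}Y_{hi},
$$

and its risk is

$$
R_B=\sum_hv_h\{z_h+\mathrm E(c_h^2/W_h)\}.\tag{1}
$$

The term in braces is the quantity $\mathrm E(k(s_{2h}))$ of Mendelson and Elliott. Their criterion for the mean divides (1) by the squared population size, replaces $v_h$ by its pilot posterior mean, and includes a factor $(n_h-1)/(n_h-3)$. We compare actual risks, so removing that factor does not count as an improvement.

A predictor is *nowhere worse* if $R\le R_B$ for all $(\alpha,v)$. It *dominates* $\hat T_B$ if $R<R_B$ for all $(\alpha,v)$.

To describe where gains occur, let $\bar R(\mu,t,v)$ be the risk averaged over independent slopes $\alpha_h\sim N(\mu_h,tv_h)$. At $t=0$ this is the risk at $\alpha=\mu$. The averaging plays no part in the definition of domination.

### 3.3 Find the lower bound

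For $t\ge0$, define

$$
\tilde W_h=\frac{W_h}{1+tW_h},\qquad
a_h(t)=\frac{\mathrm E(u_h\tilde W_h)}{\mathrm E\tilde W_h},\qquad
g_h(t)=\mathrm E\big[\{u_h-a_h(t)\}^2\tilde W_h\big],
$$

and let

$$
R_*(t,v)=R_B-\sum_hv_hg_h(t).\tag{2}
$$

Since $g_h(t)=\min_a\mathrm E\{(u_h-a)^2\tilde W_h\}$, the quantity $R_*$ increases to $R_B$ as $t\to\infty$.

**Theorem 1.** *For every frame, allocation and predictor, and all $\beta\in\mathbb R$, $t\ge0$, $r>0$ and $v$,*

$$
\sup_{\max_h|\mu_h-\beta|\le r}\bar R(\mu,t,v)\ \ge\ R_*(t,v)-\frac{\pi^2}{r^2}\max_h\{v_ha_h(t)\}^2 .
$$

The remainder is a maximum over strata, whereas $R_*$ is a sum. The proof is in Appendix A.1.

### 3.4 Attain the bound with many small strata

Fix $K\ge4$. The following condition keeps the stratum samples small and the strata comparable.

**Condition A.** There is an $M>0$ such that, for every stratum and every possible sample,

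$$
n_h\le K,\qquad K^{-1}\le W_h\le K,\qquad c_h\le KM,\qquad \mathrm{Var}(u_h)\ge M^2/K .
$$

The scale $M$ allows large stratum populations. If $b\le2$ and the sizes in a stratum are not all equal, then $\mathrm{Var}(u_h)>0$, because exchanging a sampled unit for a larger one decreases $u_h$. For such strata, Condition A holds for some $K$ whenever they are copies of finitely many frames and sample sizes.

**Theorem 2.** *For every $K$ and $\epsilon>0$ there are $H_0$ and $r_0>0$ with the following property. If Condition A holds and $H\ge H_0$, there is a single predictor $\hat T_*$ such that:*

*(a) $\hat T_*$ dominates $\hat T_B$ on all of $\mathbb R^H\times(0,\infty)^H$;*

*(b) whenever $|\beta|\le K$, $t\le K$, $\max_hv_h\le K$ and $\max_h|\mu_h-\beta|\le r_0$,*

$$
\bar R(\mu,t,v)\le R_*(t,v)+\epsilon HM^2 .
$$

Under Condition A and $\max_h v_h\le K$, the remainder in Theorem 1 at $r=r_0$ is at most $\pi^2K^6M^2/r_0^2$. If the variances are also bounded away from zero and $t\le K$, then $R_B-R_*$ has order $HM^2$. Thus $R_*$ is the local minimax risk to first order. Neither the domination requirement nor ignorance of $(\beta,t,v)$ raises it.

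The construction starts from

$$
d_h(t)=\{u_h-a_h(t)\}\tilde W_h ,
$$

which has design mean zero. Consequently $d_h(t)(\hat\alpha_h-\beta)$ has mean zero at every parameter value. Subtracting it from $\hat T_B$ gains $v_hg_h(t)$ on average when $\alpha_h\sim N(\beta,tv_h)$, but loses without bound when $\alpha_h$ is far from $\beta$. We remove these losses in three steps:

1. Truncate each correction in a way that keeps its mean exactly zero.
2. Estimate the gain for each $(\beta,t)$ in a grid, and weight the corrections whose estimated gains are positive and nearly largest.
3. Mix in a James–Stein correction over triples of strata, whose gain covers every remaining loss.

Appendices B and C give the details.

### 3.5 Find the largest gain with few large strata

**Condition B.** We have $0\le b<2$ and $3\le H\le K$. For some $n$ and $M$, every stratum satisfies

$$
n\le n_h\le Kn,\quad n_h\le N_h/2,\quad M\le N_h\le KM,\quad K^{-1}\le X_{hi}\le K,\quad S_{xh}^2\ge K^{-1}.
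$$

**Theorem 3.** *Assume Condition B and fix $\mu\in\mathbb R^H$. There are positive constants $C_1,C_2$, depending only on $K$ and $b$, for which the following hold.*

*(a) Every predictor that is nowhere worse satisfies, for all $t>0$ and $v\in[K^{-1},K]^H$,*

$$
1-\frac{\bar R(\mu,t,v)}{R_B}\le\frac{C_1}{\sqrt n}\cdot\frac1{nt}.
$$

*(b) There is a single predictor that dominates $\hat T_B$ and satisfies, for all $t\ge0$ and $v\in[K^{-1},K]^H$,*

$$
1-\frac{\bar R(\mu,t,v)}{R_B}\ge\frac{C_2}{\sqrt n}\cdot\frac1{1+nt}.
$$

Taking $t=\tau^2/n$ spreads the slopes over about $\tau$ standard errors. For every $\tau\ge1$, the largest relative gain therefore has exact order $\tau^{-2}n^{-1/2}$.

By comparison, the relative gap between $R_B$ and $R_*(0,v)$ is only $O(1/n)$ under Condition B. The larger gain is possible because it is concentrated near a specified center $\mu$. The proof is in Appendices A.2 and D.

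## 4 Examples

### 4.1 Equal slopes and the Taylor approximation

At $t=0$, Equation (2) becomes

$$
R_*(0,v)=\sum_hv_h(N_h-n_h)\left\{\bar Z_h+\frac{(N_h-n_h)\bar X_h^2}{n_h\bar W_h}\right\}.\tag{3}
$$

The coefficient of $v_h$ is the Taylor approximation to $\mathrm E(k(s_{2h}))$ in Equation (13) of Mendelson and Elliott, with their $S_{xh}^2$ term deleted and divisor $N_h$ in their $S_{qh}^2$. For small stratum samples, that approximation can badly understate the risk of the posterior mean. Theorems 1 and 2 show that (3) is nevertheless attainable by a better predictor when there are many strata with nearly equal slopes.

For $b=1$, Equation (3) reduces to $\sum_hv_hN_h\bar X_h(N_h/n_h-1)$. This is the usual large-sample anticipated variance of the combined ratio estimator under a common slope.

As an illustration, take $b=1$ and $n_h=4$, with half the units in each stratum of size 1 and half of size 100. As $N_h$ grows, $R_B/R_*(0,v)$ tends to

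$$
\mathrm E(W_h)\,\mathrm E(1/W_h)=\frac{202}{16}\left(\frac14+\frac4{103}+\frac6{202}+\frac4{301}+\frac1{400}\right)\approx4.2 .
$$

With enough such strata and nearly equal slopes, a dominating predictor more than halves the root mean squared error.

### 4.2 Unbounded improvement

**Corollary.** *Let $0\le b<2$ and $\zeta>0$. There are a frame, an allocation and a predictor dominating $\hat T_B$ whose risk is at most $\zeta R_B$ on a nonempty open set of parameters.*

*Proof.* Give each stratum four units of size 1 and four of size $x>1$, and let $n_h=4$. The four small units form the sample with probability $1/70$, so $\mathrm E(c_h^2/W_h)\ge2x^2/35$.

By Cauchy–Schwarz, $\bar X_h^2\le\bar Z_h\bar W_h$. The coefficient of $v_h$ in (3) is therefore at most $8x^b$, and $R_*(0,v)/R_B\le140x^{b-2}$.

Choose $x$ to make this less than $\zeta/2$. Then apply Theorem 2 with small $\epsilon$, large $H$ and $t=\beta=0$, on the set where all $|\alpha_h|<r_0$ and $1/2<v_h<1$. ∎

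## 5 Discussion

### 5.1 Summary of results

Under the model of Mendelson and Elliott, the room for uniform improvement depends on how the sample is divided. With many small strata satisfying Condition A, the local minimax risk is (2), and a dominating predictor attains it to first order. With a few large strata satisfying Condition B, the largest relative gain on the scale of a standard error has order $n^{-1/2}$.

Equation (2) is a sum over strata and is linear in the $v_h$. It can therefore replace (1) in an allocation program. The parameter $t$ moves the criterion from the Taylor form (3) to the exact form (1).

### 5.2 Limitations and future directions

We assume normal errors and known $b$, and the results concern a given allocation. They apply conditionally to an allocation chosen from a pilot if the main-study errors are independent of the pilot. The gains are averages over samples, and we make no claim about interval coverage.

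The predictors are built to establish the bounds. We have not computed $H_0$, which may be large, or optimized the constants in Theorem 3. Simpler versions would be needed for routine use.

Both lower bounds on risk involve a neighborhood or an average. We do not determine the largest gain at one isolated parameter value, and the bounds in Theorem 3 do not match when $nt\to0$.

## References

Berger, J. O., and M. E. Bock. 1976. "Combining independent normal mean estimation problems with unknown variances." *Annals of Statistics* 4: 642–648.

Bickel, P. J. 1983. "Minimax estimation of the mean of a normal distribution subject to doing well at a point." In *Recent Advances in Statistics*, 511–528. Academic Press.

Brown, L. D. 1971. "Admissible estimators, recurrent diffusions, and insoluble boundary value problems." *Annals of Mathematical Statistics* 42: 855–903.

Brown, L. D. 1990. "An ancillarity paradox which appears in multiple linear regression." *Annals of Statistics* 18: 471–493.

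Brown, L. D., and J. T. Hwang. 1982. "A unified admissibility proof." In *Statistical Decision Theory and Related Topics III*, vol. 1, 205–230. Academic Press.

Cochran, W. G. 1977. *Sampling Techniques*. 3rd ed. Wiley.

Efron, B., and C. Morris. 1976. "Families of minimax estimators of the mean of a multivariate normal distribution." *Annals of Statistics* 4: 11–21.

Ericson, W. A. 1969. "Subjective Bayesian models in sampling finite populations." *Journal of the Royal Statistical Society B* 31: 195–233.

Ghosh, M., and G. Meeden. 1986. "Empirical Bayes estimation in finite population sampling." *Journal of the American Statistical Association* 81: 1058–1062.

Gill, R. D., and B. Y. Levit. 1995. "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound." *Bernoulli* 1: 59–79.

He, K. 1990. "An ancillarity paradox in the estimation of multinomial probabilities." *Journal of the American Statistical Association* 85: 824–828.

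Isaki, C. T., and W. A. Fuller. 1982. "Survey design under the regression superpopulation model." *Journal of the American Statistical Association* 77: 89–96.

James, W., and C. Stein. 1961. "Estimation with quadratic loss." *Proceedings of the Fourth Berkeley Symposium* 1: 361–379.

Lindsay, B. G. 1985. "Using empirical partially Bayes inference for increased efficiency." *Annals of Statistics* 13: 914–931.

Mendelson, J., and M. R. Elliott. 2026. "Bayesian optimal sample design for surveys with heteroscedasticity." arXiv:2607.21775.

Pfanzagl, J. 1993. "Incidental versus random nuisance parameters." *Annals of Statistics* 21: 1663–1691.

Robins, J. M., and Y. Ritov. 1997. "Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models." *Statistics in Medicine* 16: 285–319.

Royall, R. M. 1970. "On finite population sampling theory under certain linear regression models." *Biometrika* 57: 377–387.

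## Appendix A. Bounds on the gain

Write a predictor as $\hat T_B-\gamma$, and put $\eta_h=c_h(\hat\alpha_h-\alpha_h)$ and $\eta=\sum_h\eta_h$. The nonsampled errors are independent of the data given the sample, so

$$
R=\sum_hv_hz_h+\mathrm E(\eta-\gamma)^2 .
$$

The *gain* is

$$
\Delta(\gamma)=R_B-R=2\mathrm E(\eta\gamma)-\mathrm E\gamma^2 .
$$

It is concave in $\gamma$, with $\Delta(0)=0$. Gains add for mean-zero corrections that depend on disjoint sets of strata. We write $\bar\Delta=R_B-\bar R$.

### A.1 Proof of Theorem 1

Let $\tilde c_h=c_h/(1+tW_h)=u_h\tilde W_h$. Under the averaging, $\hat\alpha_h\mid s_h\sim N(\mu_h,v_h/\tilde W_h)$. The regression residuals are independent of $\hat\alpha$ given the sample, and their law is free of $\mu$.

Given the data, the $\alpha_h$ are independent and normal, with means $(tW_h\hat\alpha_h+\mu_h)/(1+tW_h)$ and variances $tv_h/(1+tW_h)$. Hence

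$$
\bar R=\sum_hv_h\{z_h+\mathrm E(tc_h\tilde c_h)\}+\mathrm E\Big(Q-\sum_h\tilde c_h\mu_h\Big)^2,\tag{4}
$$

where $Q=\sum_h tW_h\tilde c_h(-\hat\alpha_h)+\sum_hc_h\hat\alpha_h-\gamma$ does not involve $\mu$.

Take $\mu_h=\beta+\theta v_ha_h(t)$ with $|\theta|\le\theta_0=r/\max_hv_ha_h(t)$. Given the sample, the coefficient of $\theta$ in $\sum_h\tilde c_h\mu_h$ and the Fisher information for $\theta$ are, respectively,

$$
P_s=\sum_hv_ha_h(t)\tilde c_h>0,\qquad I_s=\sum_hv_ha_h(t)^2\tilde W_h .
$$

Both have design mean $J=\sum_hv_h(\mathrm E\tilde c_h)^2/\mathrm E\tilde W_h$.

Give $\theta$ the density $\theta_0^{-1}\cos^2(\pi\theta/2\theta_0)$. The van Trees inequality states that, in a Gaussian shift experiment with information $I_s$, every estimator of $\theta$ then has average squared error at least $(I_s+\pi^2/\theta_0^2)^{-1}$. Apply it given the sample, and then use the convexity of $(x,y)\mapsto x^2/y$. The last term of (4), averaged over $\theta$, is at least

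$$
\mathrm E\frac{P_s^2}{I_s+\pi^2/\theta_0^2}\ge\frac{J^2}{J+\pi^2/\theta_0^2}\ge J-\frac{\pi^2}{\theta_0^2}.
$$

Finally, $u_h^2\tilde W_h=c_h^2/W_h-tc_h\tilde c_h$, and so

$$
\mathrm E(tc_h\tilde c_h)+\frac{(\mathrm E\tilde c_h)^2}{\mathrm E\tilde W_h}=\mathrm E(c_h^2/W_h)-g_h(t).
$$

Substitution in (4) proves the theorem. ∎

### A.2 A bound for predictors that are nowhere worse

Let $S_1=\sum_hv_h\mathrm Eu_h^2$ and $S_2=\sum_hv_h\mathrm{Var}(u_h)$, and suppose $S_2>0$. We show that every predictor that is nowhere worse satisfies, for $t>0$,

$$
\bar\Delta(\mu,t,v)\le\frac2t\sqrt{S_1S_2}.\tag{5}
$$

Since $\Delta\ge0$, we have $\|\gamma\|_2\le2\|\eta\|_2$ at every $\alpha$, so the integrals below exist.

Let $V=\operatorname{diag}(v_h)$. Given the sample, $\eta$ is the derivative of the log likelihood with respect to $\alpha$ in the direction $Vu$. If $\alpha\sim N(\mu,\Sigma)$, integration by parts in $\alpha$ gives

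$$
\mathrm E(\eta\gamma)=\mathrm E\{\gamma\,u^\top V\Sigma^{-1}(\alpha-\mu)\}.
$$

Because $2xy-y^2\le x^2$, the average gain under this distribution is at most $\mathrm E(u^\top V\Sigma^{-1}Vu)$.

Let $\omega$ be the unit vector along $V^{1/2}\mathrm Eu$. For $\rho\ge1$, take

$$
\Sigma=tV^{1/2}\{I+(\rho^2-1)\omega\omega^\top\}V^{1/2}.
$$

The component of $V^{1/2}u$ along $\omega$ has second moment at most $S_1$. The orthogonal component has mean zero and second moment at most $S_2$. The average gain is thus at most $(S_1/\rho^2+S_2)/t$.

The $N(\mu,tV)$ density is at most $\rho$ times the $N(\mu,\Sigma)$ density. As $\Delta\ge0$, it follows that $\bar\Delta\le(S_1/\rho+\rho S_2)/t$. Taking $\rho=\sqrt{S_1/S_2}$ gives (5).

## Appendix B. Corrections based on three strata

### B.1 Slope estimates that are independent of the sample

Given $s_h$, an orthogonal transformation of the values $Y_{hi}/X_{hi}^{b/2}$ produces $W_h^{1/2}\hat\alpha_h$ and $n_h-1$ independent $N(0,v_h)$ residuals. Call the first residual $\xi_h$. Let $q_h$ be the sum of squares of the remaining $\nu_h=n_h-2\ge2$ residuals.

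Let $w_h$ be the minimum of $W_h$ over all samples, and define

$$
A_h^\pm=\hat\alpha_h\pm(w_h^{-1}-W_h^{-1})^{1/2}\xi_h,\qquad A_h=A_h^+ .
$$

For either sign, $s_h$, $A_h^\pm$ and $q_h$ are independent, with $A_h^\pm\sim N(\alpha_h,v_h/w_h)$ and $q_h\sim v_h\chi^2_{\nu_h}$. Normal regression gives

$$
\mathrm E(\eta_h\mid s_h,A_h^\pm,q_h)=u_hw_h(A_h^\pm-\alpha_h).\tag{6}
$$

### B.2 A formula for the gain

Restrict the vectors $u$, $A$ and $q$ to three strata, and let $f_A$ be the density of $A$. For a function $\phi(q)$, put

$$
D_h\phi=2\,\partial_h\phi+(\nu_h-2)\phi/q_h .
$$

**Lemma 1.** *Let $\ell\in\mathbb R^3$ be a function of the three samples with $\mathrm E(\ell u^\top)=I$. Let $\phi$ be continuously differentiable on $(0,\infty)^3$, with $0\le\phi\le C\min_hq_h^2$ and $|\nabla\phi|\le C\min_hq_h$ for some $C$. Let $F:\mathbb R^3\to\mathbb R^3$ satisfy $\mathrm E|F(A)|^2<\infty$, and put $\psi_h=F_h(A)D_h\phi(q)$. Then*

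$$
\Delta(\ell^\top\psi)=-2\,\mathrm E\phi\int F\cdot\nabla f_A-\mathrm E\{\psi^\top\mathrm E(\ell\ell^\top)\psi\}.
$$

*Proof.* The other strata contribute nothing to $\mathrm E(\eta\,\ell^\top\psi)$. By (6) and independence, that expectation equals

$$
\sum_h\mathrm E\{w_h(A_h-\alpha_h)F_h(A)\}\,\mathrm E(D_h\phi).
$$

The first factor is $-v_h\int F_h\,\partial_hf_A$. Integration by parts against the density of $q_h$ gives $v_h\mathrm E(D_h\phi)=\mathrm E\phi$; the bounds on $\phi$ remove the boundary terms. The quadratic term follows from the independence of $\ell$ and $\psi$. ∎

### B.3 A correction with positive gain everywhere

**Lemma 2.** *Let $\mathcal S$ be three strata with $\kappa=\min_{h\in\mathcal S}\mathrm{Var}(u_h)/n_h^2>0$. Put $\phi=(\sum_{h\in\mathcal S}q_h^{-1})^{-2}$. There is a correction $\gamma_{\mathcal S}$, depending only on these strata, such that at every parameter value*

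$$
\mathrm E\gamma_{\mathcal S}=0,\qquad \Delta(\gamma_{\mathcal S})\ge\kappa\,\mathrm E\frac{\phi}{1+|A|^2}.
$$

*Proof.* In Lemma 1 take $\ell_h=(u_h-\mathrm Eu_h)/\mathrm{Var}(u_h)$ and $F(x)=\kappa x/(1+|x|^2)$. Since $\mathrm E\ell=0$, the correction has mean zero.

From $\sqrt\phi\le q_h$ we get $0\le D_h\phi\le n_h\sqrt\phi$. Also $\mathrm E(\ell\ell^\top)$ is diagonal, with entries $1/\mathrm{Var}(u_h)$. The quadratic term is therefore at most $\kappa\,\mathrm E\{\phi/(1+|A|^2)\}$.

Because $\operatorname{div}F\ge\kappa/(1+|x|^2)$, the linear term is at least twice that amount. ∎

## Appendix C. Analysis for many small strata

This appendix proves Theorem 2. Dividing every $c_h$ and $\gamma$ by $M$ divides all gains by $M^2$, so we take $M=1$. Under Condition A, $d_h(t)$ and $g_h(t)$ are bounded and Lipschitz on $[0,K]$, with constants depending only on $K$. Moreover,

$$
\mathrm Ed_h(t)=0,\qquad \mathrm E\{d_h(t)u_h\}=\mathrm E\{d_h(t)^2/\tilde W_h\}=g_h(t).\tag{7}
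$$

Fix $\delta\in(0,1)$. Constants in $\lesssim$ and $\gtrsim$ depend only on $K$ and $\delta$. In particular, they do not depend on $(\alpha,v)$ or $H$.

### C.1 Truncate the corrections

Let $\chi$ denote truncation to $[-L,L]$. For $j=(\beta',t')$ in a finite grid in $[-K,K]\times[0,K]$, define

$$
U_{hj}=d_h(t')\,1\{q_h\le L\}\,\frac{\chi(A_h^+-\beta')+\chi(A_h^--\beta')}2,
$$

$$
G_{hj}=2g_h(t')\frac{q_h}{\nu_h}1\{q_h\le L,\ |A_h-\beta'|<L\}-U_{hj}^2 .
$$

Both statistics are bounded, and both vanish when $q_h>L$. By B.1, $\mathrm EU_{hj}=0$ at every parameter value. Equations (6) and (7), with normal integration by parts, give

$$
\mathrm E(\eta_hU_{hj})=g_h(t')\,v_h\Pr(q_h\le L)\Pr(|A_h-\beta'|<L).
$$

Since $\mathrm E(q_h\mid q_h\le L)\le\nu_hv_h$, we have $\mathrm EG_{hj}\le\Delta(U_{hj})$. Put

$$
U_j=\sum_hU_{hj},\qquad \bar G_j=\frac1H\sum_hG_{hj},\qquad m_j=\mathrm E\bar G_j .
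$$

Then $\Delta(U_j)\ge Hm_j$ at every parameter value.

We now choose $L$ and the grid. Suppose that $(\beta,t,v,\mu)$ is as in Theorem 2(b), with $r_0\le1$, and write $\bar{\mathrm E}$ for expectation including the average over slopes. The variables $\hat\alpha_h$, $\xi_h$ and $q_h$ then have uniformly bounded moments of each order.

If $q_h\le L$ and both $|A_h^\pm-\beta'|<L$, then

$$
G_{hj}=2g_h(t')q_h/\nu_h-d_h(t')^2(\hat\alpha_h-\beta')^2 .
$$

In all cases $|G_{hj}|$ is at most the sum of the absolute values of these two terms, because $\chi$ is odd and 1-Lipschitz. Hence, as $L\to\infty$, $\bar{\mathrm E}G_{hj}$ converges uniformly to

$$
2v_hg_h(t')-v_h\mathrm E\{d_h(t')^2(t+W_h^{-1})\}-(\mu_h-\beta')^2\mathrm Ed_h(t')^2 .
$$

By (7), this equals $v_hg_h(t)$ when $t'=t$ and $\mu_h=\beta'$. We can therefore fix the grid, $r_0$ and $L$, depending only on $K$ and $\delta$, so that each such $(\beta,t,v,\mu)$ has an index $j$ with

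$$
\bar{\mathrm E}m_j\ge\frac1H\sum_hv_hg_h(t)-\delta.\tag{8}
$$

### C.2 Weight the corrections

For a vector $x$ indexed by the grid, let $\theta(x)=\max(\delta,\max_kx_k-\delta)$ and

$$
\Lambda_j(x)=\frac{(x_j-\theta(x))_+}{\max\{\delta,\ \sum_k(x_k-\theta(x))_+\}} .
$$

These weights are Lipschitz and sum to at most one. They all vanish if $\max_k x_k\le\delta$, and they sum to one if $\max_k x_k\ge2\delta$. It follows that $\sum_j\Lambda_j(x)x_j\ge(\max_kx_k-2\delta)_+$.

Define

$$
\gamma_1=\sum_j\Lambda_j(\bar G)U_j,\qquad \gamma^\circ=\sum_j\Lambda_j(m)U_j .
$$

The second quantity depends on the parameters and is used only for comparison. By concavity, $\Delta(\gamma^\circ)\ge H(\max_jm_j-2\delta)_+$.

For independent bounded summands, $\|\bar G-m\|_4\lesssim H^{-1/2}$ and $\|U_j\|_4\lesssim H^{1/2}$. Thus

$$
\|\gamma_1-\gamma^\circ\|_2\lesssim1,\qquad\|\gamma^\circ\|_2\lesssim\sqrt H .
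$$

To handle arbitrarily large variances, let $\eta'=\sum_h\eta_h1\{q_h\le L\}$. On the event $q_h>L$, both corrections are functions of the other strata alone. The variable $\eta_h$ has mean zero and is independent of $q_h$ and of those strata. We may therefore replace $\eta$ by $\eta'$ in the gains of $\gamma_1$ and $\gamma^\circ$.

Since $\nu_h\ge2$,

$$
v_h\Pr(q_h\le L)\le v_h\Pr(\chi_2^2\le L/v_h)\le L/2 .
$$

The summands of $\eta'$ are independent with mean zero, so $\|\eta'\|_2\lesssim\sqrt H$ for all $v$. Cauchy–Schwarz now gives a constant $C=C(K,\delta)$ such that, at every parameter value,

$$
\Delta(\gamma_1)\ge H\big(\max_jm_j-2\delta\big)_+-C\sqrt H.\tag{9}
$$

### C.3 Cover the remaining losses

Let $B_h=\{|A_h|\le L',\ 1/L'\le q_h\le L'\}$. Choose $L'\ge L+K$ large enough that every $G_{hj}\le\delta/2$ outside $B_h$. Let $p_h=\Pr(B_h)>0$ and $P=\sum_hp_h$, and let $\sigma_k$ be the $k$th elementary symmetric polynomial in the $p_h$.

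Lemma 2 gives $\Delta(\gamma_{\mathcal S})\gtrsim\prod_{h\in\mathcal S}p_h$. Sum these corrections over a family of $\lfloor H/3\rfloor$ disjoint triples, and average over all such families. Call the result $\gamma_0$. Gains add within each family, so concavity gives

$$
\Delta(\gamma_0)\gtrsim\lfloor H/3\rfloor\binom H3^{-1}\sigma_3\gtrsim H^{-2}\sigma_3>0.\tag{10}
$$

Our predictor is $\hat T_*=\hat T_B-\gamma_*$, where $\gamma_*=(1-\delta)\gamma_1+\delta\gamma_0$. Its gain is at least $(1-\delta)\Delta(\gamma_1)+\delta\Delta(\gamma_0)$.

If $\gamma_1\ne0$, then some $\bar G_j$ exceeds $\delta$. As the $G_{hj}$ are bounded, at least $k=\lceil\lambda H\rceil$ of the events $B_h$ must then occur, for a constant $\lambda=\lambda(K,\delta)>0$. Take $H$ large enough that $k-6\ge\lambda H/2$, and consider two cases.

*Case 1: $P>\lambda H/24$.* For large $H$ we have $6\sigma_3\ge P(P-1)(P-2)\gtrsim H^3$, so (10) gives $\Delta(\gamma_0)\gtrsim H$. By (9), $\Delta(\gamma_1)\ge-C\sqrt H$. Hence $\Delta(\gamma_*)>0$ for all large $H$.

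*Case 2: $P\le\lambda H/24$.* Use independence, the inequality $\sigma_{i+j}\le\sigma_i\sigma_j$, and $i!\ge(i/3)^i$ to obtain

$$
\Pr(\gamma_1\ne0)\le\sigma_k\le\sigma_3^2\frac{P^{k-6}}{(k-6)!}\le\sigma_3^2\,4^{-(k-6)} .
$$

We have $|\gamma_1|\lesssim H$ and $\|\eta'\|_2\lesssim\sqrt H$. Consequently

$$
|\Delta(\gamma_1)|\lesssim H^2\Pr(\gamma_1\ne0)^{1/2}\le H^2\,2^{-\lambda H/2}\sigma_3 .
$$

Comparison with (10) again gives $\Delta(\gamma_*)>0$ for all large $H$.

In both cases the required size of $H$ depends only on $K$ and $\delta$. This proves part (a).

For part (b), average (9) over the slopes and use (8) and (10):

$$
\bar\Delta(\gamma_*)\ge(1-\delta)\Big\{\sum_hv_hg_h(t)-3\delta H\Big\}-C\sqrt H .
$$

The sum is at most $H$ times a constant depending only on $K$. Choosing $\delta$ small and then $H_0$ large completes the proof. ∎

## Appendix D. Analysis for few large strata

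This appendix proves Theorem 3. Implied constants now depend only on $K$ and $b$.

### D.1 Design moments and part (a)

Put $a=M/n$, so that $a\gtrsim1$. For every sample, $W_h\asymp n$, $c_h\asymp M$ and $u_h\asymp a$. For $v\in[K^{-1},K]^H$, Equation (1) gives $R_B\asymp na^2$.

If $a'\asymp a$, the function $x\mapsto x+a'x^{2-b}$ has derivative of order $a$ on $[K^{-1},K]$. Its population variance in each stratum therefore has order $a^2$. Since

$$
c_h-a'W_h=N_h\bar X_h-\sum_{i\in s_h}(X_{hi}+a'X_{hi}^{2-b}),
$$

the variance formula for simple random sampling gives $\mathrm{Var}(c_h-a'W_h)\asymp na^2$.

Now $u_h-a'=(c_h-a'W_h)/W_h$. Taking $a'=\mathrm Eu_h$ bounds $\mathrm{Var}(u_h)$ below, and taking $a'=\mathrm Ec_h/\mathrm EW_h$ bounds it above. We obtain

$$
\mathrm{Var}(u_h)\asymp a^2/n.\tag{11}
$$

Equation (5) now gives $\bar\Delta\lesssim a^2n^{-1/2}/t$. Division by $R_B$ proves part (a).

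### D.2 Construct the predictor

Use only strata 1, 2 and 3. Let $\Omega=\mathrm E(uu^\top)$ and $\ell=\Omega^{-1}u$, so that $\mathrm E(\ell u^\top)=I$ and $\mathrm E(\ell\ell^\top)=\Omega^{-1}$. By (11), the largest eigenvalue of $\Omega$ has order $a^2$ and the smallest is $\gtrsim a^2/n$.

Put

$$
x_h=\sqrt{\nu_h}\log(q_h/\nu_h),\qquad
\tilde v_h=\exp\big(\lfloor x_h\rfloor/\sqrt{\nu_h}\big),\qquad
\phi=\prod_{h=1}^3\sin^2(\pi x_h).
$$

The values of $\tilde v$ divide the range of $q$ into cells, and $\phi$ vanishes to second order on their boundaries. We have $|\partial_h\phi|\le2\pi\sqrt{\nu_h\phi}/q_h$ and $1-\nu_h^{-1/2}\le\nu_h\tilde v_h/q_h\le1$. Therefore

$$
\tilde v_hD_h\phi=\phi+\Xi_h,\qquad|\Xi_h|\le16\sqrt{\phi/\nu_h}.\tag{12}
$$

In each cell, let $\tilde V=\operatorname{diag}(\tilde v_h)$ and $\tilde\Omega=\tilde V\Omega\tilde V$. Let $\omega$ be a leading unit eigenvector of $\tilde\Omega$. Define

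$$
y=\tilde\Omega^{-1/2}(A-\mu),\qquad
\Phi(y)=\frac y{|y|^2}+\frac{\operatorname{sgn}(\omega^\top y)}{2|y|}\,\omega,\qquad
F(A)=\kappa\,\tilde\Omega^{1/2}\Phi(y),
$$

where $\kappa>0$ is chosen below. The correction is $\gamma=\ell^\top\psi$, with $\psi_h=F_hD_h\phi$.

Let $\Xi=\operatorname{diag}(\Xi_h)$. Then $\psi=(\phi I+\Xi)\tilde V^{-1}F$. By (12) and the eigenvalue bounds, $\|\Omega^{-1/2}\Xi\,\Omega^{1/2}\|\lesssim\sqrt\phi$. Since $|\Phi|\le3/(2|y|)$, there is a constant $C=C(K,b)$, the same in every cell, such that

$$
\psi^\top\Omega^{-1}\psi\lesssim\phi\,F^\top\tilde\Omega^{-1}F,\qquad\text{and hence}\qquad
\psi^\top\Omega^{-1}\psi\le C\kappa^2\phi/|y|^2.\tag{13}
$$

The correction is square integrable. Indeed, for a fixed design, $1/|y|$ is at most a constant times $\max_hq_h/|A-\mu|$, and $\mathrm E|A-\mu|^{-2}<\infty$ in three dimensions. We may therefore apply Lemma 1 in each cell and add the gains, since the cells are disjoint.

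### D.3 Prove domination

Fix a cell and let $f$ be the density of $y$. Off the plane $\omega^\perp$,

$$
\operatorname{div}\Phi=\frac1{|y|^2}-\frac{|\omega^\top y|}{2|y|^3}\ge\frac1{2|y|^2}.
$$

Across that plane, the normal component of $\Phi$ jumps upward by $1/|y|$. The flux through a small sphere about the origin tends to zero. Changing variables and applying the divergence theorem on the two half-spaces gives

$$
-\int F\cdot\nabla f_A=-\kappa\int\Phi\cdot\nabla f
\ge\frac\kappa2\int_{\mathbb R^3}\frac f{|y|^2}+\kappa\int_{\omega^\perp}\frac f{|y|}.
$$

Choose $\kappa=1/C$. In Lemma 1, the volume integral then covers the quadratic term (13). At every $(\alpha,v)$ we are left with

$$
\Delta(\gamma)\ge2\kappa\,\mathrm E\Big\{\phi(q)\int_{\omega^\perp}\frac f{|y|}\Big\}>0.\tag{14}
$$

Here $f$ and $\omega$ depend on $q$ only through its cell.

### D.4 Evaluate the gain

Let $v\in[K^{-1},K]^H$, and average (14) over the slopes. This replaces $f$ by the density of $y$ when $A-\mu$ has independent $N(0,v_h(t+w_h^{-1}))$ coordinates. Put $r^2=t+1/n$, and let $\lambda_1\ge\lambda_2\ge\lambda_3$ be the eigenvalues of $\tilde\Omega$.

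On the ellipsoid $y^\top\tilde\Omega y\le r^2$, the averaged density is $\gtrsim r^{-3}\sqrt{\lambda_1\lambda_2\lambda_3}$. The section of this ellipsoid by $\omega^\perp$ has area $\pi r^2/\sqrt{\lambda_2\lambda_3}$, and $|y|\le r/\sqrt{\lambda_3}$ there. The averaged surface integral is therefore $\gtrsim\sqrt{\lambda_1\lambda_3}/r^2$.

Let $\mathcal E$ be the event that $x_h-\sqrt{\nu_h}\log v_h\in[0,1]$ for $h=1,2,3$. On $\mathcal E$ we have $\tilde v_h\asymp1$, so $\lambda_1\gtrsim a^2$ and $\lambda_3\gtrsim a^2/n$.

The density of $\sqrt\nu\log(\chi_\nu^2/\nu)$ is positive and continuous. By Stirling's formula, it converges uniformly on $[0,1]$ to the $N(0,2)$ density. It is thus bounded below on $[0,1]$, uniformly in $\nu\ge2$. As $\sin^2(\pi x)$ integrates to $1/2$ over every unit interval, $\mathrm E(\phi1_{\mathcal E})\gtrsim1$.

It follows that

$$
\bar\Delta\gtrsim\frac{a^2n^{-1/2}}{t+1/n}.
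$$

Division by $R_B\asymp na^2$ proves part (b). ∎
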